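\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\fakeparagraph}[1]{\par\smallskip\noindent\textit{#1}\ \ }

\begin{document}
\title{Belief Contraction on Concepts and a Converse of Wille's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Belief Contraction on Concepts}
\institute{}
\maketitle

\begin{abstract}
We develop AGM contraction, including the Recovery postulate, for the lattice-based logic of formal concepts. Over a finite vocabulary, we characterize the sentences that can be contracted from every theory, and we recognize them in polynomial time. They include every non-valid sequent that omits a concept name. The proof establishes a converse of Wille's $D_2$-lemma, which determines the intersection of the maximal congruences of each finitely generated free bounded lattice. Over a countably infinite vocabulary, every theory has a contraction satisfying all eight AGM postulates. There, a finitely based theory has such a contraction that can be queried in polynomial time, although no non-trivial outcome of such a contraction has a finite base.
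\keywords{Belief contraction \and Recovery \and Formal concept analysis \and Simple lattice \and Free lattice}
\end{abstract}

\section{Introduction}

Formal Concept Analysis (FCA) \cite{GW} organizes data about objects and features into a lattice of concepts. Knowledge about such lattices is expressed in the lattice-based propositional logic $\mathbf L$ \cite{Conradie}, where $\phi\vdash\psi$ says that $\phi$ is a subconcept of $\psi$. Ding, Manoorkar, Switrayni and Wang \cite{Ding} brought defeasible reasoning to this logic and proposed belief change for FCA as a next step. The usual standard for giving up a belief is set by the eight contraction postulates of Alchourr\'on, G\"ardenfors and Makinson (AGM) \cite{AGM}.

However, the AGM constructions use classical negation, and without it the postulates may be unsatisfiable. The difficulty is Recovery, which requires that learning a withdrawn belief again restores everything that was lost. For example, suppose we believe that mammals are viviparous, $m\vdash v$, and must give up that aquatic mammals are, $m\wedge z\vdash v$. With attribute implications alone, Recovery is impossible. An object whose only attribute is $m$ satisfies both the withdrawn implication and every implication that we may keep. With the join of concepts, we can keep $m\vdash v\vee(m\wedge z)$, and Recovery holds. We ask how far this extends, given that $\mathbf L$ lacks negation, implication and the distributive law.

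Flouris, Plexousakis and Antoniou \cite{FPA} characterize abstractly the logics that admit AGM contraction. Horn logic and many description logics do not \cite{FPA,LSST,RWFA}, so work on such logics drops or replaces Recovery \cite{DW,ZWWD}. The question of which Horn formulas have the complements needed for contraction is studied in \cite{LSST}, and computable AGM contraction for logics with Boolean connectives in \cite{KR}. To our knowledge, the case of $\mathbf L$ has not been settled.

Call a finite set of sequents \emph{retractable} if it can be removed, with Recovery, from every theory containing it. For a finite vocabulary $P$, let $W$ be the set of the sequents
\[
W_Q:\qquad \textstyle\bigwedge Q\ \vdash\ \bigvee(P\setminus Q)\qquad\qquad(Q\subseteq P).
\]
Our main result (Theorem~\ref{thm:main}) is that, over $P$, \emph{a finite set of sequents is retractable unless it is both classically valid and entailed by $W$, and in that case it is not}. The condition can be tested in polynomial time. On each theory, a single operator removes all retractable sets and obeys the other seven postulates. In particular, one unused concept name always suffices for a non-valid sequent, and sometimes it is needed.

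For a countably infinite vocabulary, we obtain all eight postulates on every theory, with polynomial-time queries when the theory is given by a finite base (Theorem~\ref{thm:poly}). We also show that the non-trivial outcomes of such contractions never have a finite base.

The main result is also a theorem about lattices. Wille's $D_2$-lemma \cite{Wille} says that the generators of a simple lattice with more than two elements satisfy $W$. We prove that an inequality holds on the generators of all simple $P$-generated bounded lattices exactly when it holds in the two-element lattice and follows from $W$. It is known that every finite lattice embeds in a finite four-generated simple lattice \cite{PR}. Such embeddings change the generators, whereas we must keep them, and this is the main difficulty of the proof.

\fakeparagraph{Structure of the paper.}
Section~\ref{sec:prelim} recalls the AGM postulates and the lattice theory we use. Section~\ref{sec:main} introduces contraction models, characterizes the retractable sentences, and gives the algorithms. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} lists open problems.

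\section{Preliminaries}\label{sec:prelim}

In this section, we fix our notation. Standard facts about lattices can be found in \cite{FJN,Gratzer}. All lattices are bounded, and sublattices and homomorphisms respect the bounds $0$ and $1$.

\subsection{Formal Concept Analysis and Lattice-based Logic}

A \emph{vocabulary} $P$ is a finite or countably infinite set of concept \emph{names}. Formulas are built from names, $\bot$ and $\top$ by $\wedge$ and $\vee$. A \emph{model} is a lattice with a valuation of the names. It satisfies the \emph{sequent} $\phi\vdash\psi$ if the value of $\phi$ is below that of $\psi$. We often write a formula for its value.

A \emph{formal context} consists of objects, features, and a relation saying which objects have which features. The \emph{extension} of a feature is the set of objects having it. The intersections of such sets form the \emph{concept lattice}. In it, meet is intersection, and a join consists of the objects that have all features shared by the objects of the joinands. Every lattice $N$ embeds in the concept lattice of $(N,N,\le)$. Hence our models give the same consequences as the polarity-based models of \cite{Conradie,Ding}.

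We write $\Cn(\Gamma)$ for the set of sequents true in all models of $\Gamma$, and $\Gamma+\Delta$ for $\Cn(\Gamma\cup\Delta)$. A \emph{theory} is a set of the form $\Cn(\Gamma)$. It is \emph{finitely based} if $\Gamma$ can be chosen finite, and \emph{consistent} if it omits $\top\vdash\bot$. A \emph{sentence} is a finite set of sequents, read conjunctively. It is \emph{valid} if it holds in all models, and \emph{classically valid} if it holds in all two-element models.

Theories correspond to congruences of the free lattice on $P$. The quotient corresponding to $\Cn(\Gamma)$ is the lattice \emph{presented by} $\Gamma$. Thus $\Cn$ is finitary and, by the Funayama--Nakayama theorem, \emph{the theories form a distributive lattice under $\cap$ and $+$}. For finite $\Gamma$, membership in $\Cn(\Gamma)$ is decidable in polynomial time, with $\Gamma$ part of the input \cite{Cosmadakis}.

A lattice is \emph{simple} if it has exactly two congruences. A model $\mathbb M$ is \emph{simple} if the names generate a simple sublattice. Equivalently, its theory $\Th(\mathbb M)$ is maximal consistent. Every consistent theory has a simple model, by Zorn's lemma.

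\fakeparagraph{Finite restrictions.}
Let $P$ be finite, and let $\Pi$ be a finite set of formulas that is closed under subformulas and contains $P\cup\{\bot,\top\}$. In a model $N$, the joins of values of members of $\Pi$ form a finite lattice $N|\Pi$. Its joins are those of $N$, and the meet of $s$ and $t$ is its greatest element below $s\wedge t$. Every member of $\Pi$ keeps its value, so the names generate $N|\Pi$.

\smallskip
We also need a version of the standard embedding of a lattice into a simple one.

\begin{lemma}\label{lem:sharp}
Let $b<c$ in a lattice $N$. For each $s$ with $b<s\le c$, add three new elements \emph{of type $s$}, each lying strictly above just the elements $\le b$ and strictly below just the elements $\ge s$. The result is a lattice with $N$ as a sublattice, and its interval $[b,c]$ is simple.
\end{lemma}

\begin{proof}
Put $t^+=t^-=t$ for $t\in N$, and put $t^+=s$, $t^-=b$ for a new $t$ of type $s$. Incomparable elements $t_1,t_2$ have join $t_1^+\vee t_2^+$ and meet $t_1^-\wedge t_2^-$. This gives the first claim.

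Suppose a congruence identifies $t<s$ in $[b,c]$. Some new $y$ is below $s$ but not below $t$, so $y=y\wedge s\equiv y\wedge t=b$. Take two new elements $d,d'\neq y$ of type $c$. Then $d\equiv d\vee y=c$, and likewise $d'\equiv c$. Hence $b=d\wedge d'\equiv c$. \qed
\end{proof}

\subsection{AGM Framework for Belief Contraction}

A \emph{contraction} on a theory $K$ assigns a set of sequents $K-\alpha$ to each sentence $\alpha$. The AGM postulates \cite{AGM} read as follows.

\begin{center}
\begin{tabular}{l@{\quad}l}
(K1) & $K-\alpha$ is a theory.\\
(K2) & $K-\alpha\subseteq K$.\\
(K3) & If $\alpha\not\subseteq K$, then $K-\alpha=K$.\\
(K4) & If $\alpha$ is not valid, then $\alpha\not\subseteq K-\alpha$ (Success).\\
(K5) & $K\subseteq(K-\alpha)+\alpha$ (Recovery).\\
(K6) & If $\Cn(\alpha)=\Cn(\beta)$, then $K-\alpha=K-\beta$.\\
(K7) & $(K-\alpha)\cap(K-\beta)\subseteq K-(\alpha\cup\beta)$.\\
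(K8) & If $\alpha\not\subseteq K-(\alpha\cup\beta)$, then $K-(\alpha\cup\beta)\subseteq K-\alpha$.
\end{tabular}
\end{center}

\noindent Following \cite{FPA}, we call $\mathbf L$ \emph{AGM-compliant} over $P$ if every theory has a contraction satisfying (K1)--(K6). This requires every non-valid sentence to have the next property.

\begin{definition}
A sentence $\alpha$ is \emph{retractable} if for every theory $K\supseteq\alpha$ there is a theory $H\subseteq K$ with $\alpha\not\subseteq H$ and $H+\alpha=K$.
\end{definition}

\section{AGM Framework for Contraction on Concepts}\label{sec:main}

In this section, we first reduce contraction to the existence of simple countermodels. We then construct these countermodels over a finite vocabulary, and finally turn to algorithms that use fresh names.

\subsection{Conceptual Contraction Models}

The following models adapt maxichoice contraction \cite{AGM} and Grove's orderings of worlds \cite{Grove}. Simple models take the place of possible worlds.

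\begin{definition}
A \emph{conceptual contraction model} is a triple $(S,l,\prec)$, where $\prec$ well-orders the set $S$ of \emph{states} and $l$ labels each state with a simple model. It defines a contraction on any theory $K$. If $\alpha\subseteq K$ and $s$ is the first state whose label refutes $\alpha$, then $K-\alpha=K\cap\Th(l(s))$. If $\alpha\not\subseteq K$ or there is no such state, then $K-\alpha=K$.
\end{definition}

\begin{theorem}[Soundness]\label{thm:sound}
This contraction satisfies (K1)--(K3) and (K5)--(K8). It satisfies (K4) for each sentence refuted at some state.
\end{theorem}

\begin{proof}
Only (K5), (K7) and (K8) need an argument. If $\Theta$ is the theory of a simple model refuting $\alpha\subseteq K$, then $\Theta+\alpha$ is inconsistent. By distributivity,
\[
(K\cap\Theta)+\alpha=(K+\alpha)\cap(\Theta+\alpha)=K,
\]
which gives (K5). The first state refuting $\alpha\cup\beta$ is the first refuting $\alpha$ or the first refuting $\beta$. So $K-(\alpha\cup\beta)$ is one of $K$, $K-\alpha$ and $K-\beta$, which gives (K7). For (K8) we may assume $\alpha\subseteq K$. The premise then says that $K-(\alpha\cup\beta)$ is given by a state refuting $\alpha$. This is the first such state, so the two outcomes coincide. \qed
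\end{proof}

\begin{corollary}\label{cor:simple}
A sentence is retractable iff it fails in some simple model. Every theory has a contraction satisfying (K1)--(K3), (K5)--(K8), and (K4) for all retractable sentences.
\end{corollary}

\begin{proof}
If $\alpha$ is retractable, apply the definition to the inconsistent theory. This yields a consistent $H$ with $H+\alpha$ inconsistent, and any simple model of $H$ refutes $\alpha$. For the remaining claims, apply Theorem~\ref{thm:sound} with one state for each maximal consistent theory. \qed
\end{proof}

\subsection{Simple Models over a Finite Vocabulary}\label{ssec:construction}

Let $P=\{p_0,\dots,p_{n-1}\}$, and let $W$ be as in the introduction. The two-element model that makes exactly the names in $Q$ true refutes $W_Q$ and no other member of $W$. In particular, no two-element model satisfies $W$.

\begin{lemma}[Wille \cite{Wille}]\label{lem:wille}
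In a simple model, either $W$ holds or the names generate the two-element lattice.
\end{lemma}

\begin{proof}
Suppose $W_Q$ fails. In the sublattice generated by the names, the filter above $\bigwedge Q$ and the ideal below $\bigvee(P\setminus Q)$ are disjoint. Their union is a sublattice containing all names, so they define a homomorphism onto the two-element lattice. By simplicity, it is an isomorphism. \qed
\end{proof}

For the rest of this subsection, let $n\ge4$ and fix a sequent $\sigma=(\phi\vdash\psi)$ outside $\Cn(W)$. We shall build a model that refutes $\sigma$ and whose theory becomes inconsistent when $\sigma$ is added. Lemma~\ref{lem:sharp} would do this if we had names for the new elements. So we first find a countermodel with a top interval $[a,1]$ whose meets we are free to alter. We then show that new generators are needed only in that interval. Finally, we alter its meets so that the old names define them.

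Let $L$ be the lattice presented by $W$. In $L$, the names have meet $0$, and any $n-1$ of them have join $1$. We use two models of $W$.
\begin{itemize}
\item The lattice $T$ consists of $P$ and its subsets of size at most $n-2$, and $p_i$ has the value $\{p_i\}$. Let $\tau:L\to T$ be the resulting homomorphism.
\item The lattice $M_n$ consists of $0$, $1$ and $n$ atoms, which are the values of the names.
\end{itemize}

The next lemma is a relative form of Whitman's condition. The proof is Day's doubling argument \cite{Day}.

\begin{lemma}\label{lem:whitman}
Let $s\wedge t\le\bigvee U$ in $L$, with $U$ finite and non-empty. Then
\begin{enumerate}
\item[(a)] $s\le\bigvee U$ or $t\le\bigvee U$, or
\item[(b)] $s\wedge t\le u$ for some $u\in U$, or
\item[(c)] every name is above $s\wedge t$ or below $\bigvee U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose all three fail, and let $C=[s\wedge t,\bigvee U]$. Let $L[C]=(L\setminus C)\cup(C\times\{0,1\})$, with its projection to $L$. Put $x\le y$ if this holds for the projections, except when $x\in C\times\{1\}$ and $y\in C\times\{0\}$. Then $L[C]$ is a lattice and the projection is a homomorphism \cite{Day}.

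Lift the names to $L[C]$ in any way. If some $W_Q$ failed there, both its sides would project into $C$, and (c) would hold. So the lifting extends to a homomorphism $\iota:L\to L[C]$ that is a section of the projection. As (a) and (b) fail, $s$, $t$ and the members of $U$ lie outside $C$. Therefore
\[
\textstyle (s\wedge t,1)\le\iota(s)\wedge\iota(t)\le\bigvee_{u\in U}\iota(u)\le(\bigvee U,0),
\]
a contradiction. \qed
\end{proof}

A \emph{split} $\pi=ij|i'j'$ is an unordered pair of disjoint two-element sets of indices, called its \emph{halves}. Define formulas
\[
a_0=\bot,\qquad
\delta^k_\pi=(a_k\vee p_i\vee p_j)\wedge(a_k\vee p_{i'}\vee p_{j'}),\qquad
a_{k+1}=\textstyle\bigvee_\pi\delta^k_\pi .
\]
In $L$ we have $a_k\le\delta^k_\pi\le a_{k+1}$ and $\tau(a_k)=\emptyset$. Also, $\delta^k_\pi$ is below no name, because its value in $M_n$ is $1$.

\begin{lemma}\label{lem:diagonal}
The following hold in $L$ for every $k$.
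\begin{enumerate}
\item If a formula $\chi$ has length at most $k$ and $a_k\le\chi$, then $\chi=1$.
\item $a_{k+1}\not\le a_k\vee p_i\vee p_j$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for finite $U$,
\begin{equation}\label{eq:descent}
\text{if }\textstyle a_{k+1}\le\bigvee U\ne1,\text{ then }\delta^k_\pi\le u\text{ for some split }\pi\text{ and some }u\in U.
\end{equation}
Two names $p_i,p_{i'}$ are not below $\bigvee U$. Choose $\pi$ with $i$ and $i'$ in different halves, and apply Lemma~\ref{lem:whitman} to $\delta^k_\pi\le\bigvee U$. Case (a) fails by the choice of $\pi$, and (c) fails at $p_i$. So (b) holds.

Item 1 is proved by induction on $\chi$. Since $k\ge1$, the formula $\chi$ is neither $\bot$ nor a name. The cases of $\top$ and of meets are immediate. If $\chi=\chi_1\vee\chi_2\neq1$, then \eqref{eq:descent} gives $a_{k-1}\le\chi_h$ for some $h$. So $\chi_h=1$ by induction, a contradiction.

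For item 2, take a counterexample with $k$ least. The right-hand side is not $1$, as $\tau$ shows. It is the join of $p_i$, $p_j$ and, if $k\ge1$, the elements $\delta^{k-1}_{\pi'}$. By \eqref{eq:descent}, some $\delta^k_\pi$ is below one of these joinands, which cannot be a name. So $k\ge1$ and $a_k\le\delta^k_\pi\le\delta^{k-1}_{\pi'}$ for some $\pi'$. Either half of $\pi'$ now gives a counterexample for $k-1$. \qed
\end{proof}

Given an element $a$ of a lattice, call a meet $s\wedge t$ \emph{safe} unless $a\le s<1$ and $a\le t<1$.

\begin{lemma}\label{lem:seed}
There are a finite model $M$ refuting $\sigma$ and an element $a<1$ of $M$ with the following properties, where $\ell_{ij}=a\vee p_i\vee p_j$.
\begin{enumerate}
\item[(M1)] Any $n-1$ names have join $1$. The only names below $\ell_{ij}$ are $p_i$ and $p_j$. For every split $ij|i'j'$, we have $\ell_{ij}\wedge\ell_{i'j'}=a$.
\item[(M2)] The evaluation of $\phi$ and $\psi$ uses only safe meets. Every element of $M$ is the value of a formula whose evaluation uses only safe meets.
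\item[(M3)] The only congruence of $M$ identifying $a$ and $1$ is the total one.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k$ be at least the lengths of $\phi$ and $\psi$. Let $\Pi$ consist of the names, $\bot$, $\top$, and the subformulas of $\phi$, $\psi$ and $a_{k+1}$. Put $M=L|\Pi$. It refutes $\sigma$. It satisfies $W$, since restriction keeps joins and can only lower meets. Let $a$ be the join of all $s\in M$ with $\tau(s)=\emptyset$. Then $\tau(a)=\emptyset$ and $a\ge a_{k+1}$.

Property (M1) follows from $\tau(\ell_{ij})=\{p_i,p_j\}$ and the maximality of $a$. For (M2), it suffices to show that the meets in $\Pi$ are safe. This holds for those in $\phi$ and $\psi$ by Lemma~\ref{lem:diagonal}(1). The others are the $\delta^m_\pi$ with $m\le k$. Each of their meetands is below some $a_k\vee p_i\vee p_j$, so it is not above $a$, by Lemma~\ref{lem:diagonal}(2).

For (M3), suppose a homomorphism $f$ maps $M$ onto a non-trivial lattice $E$ and $f(a)=1$. Let $f^\flat(e)$ be the least preimage of $e\in E$. The map $f^\flat$ is monotone. Put $b=f^\flat(1)$, so that $0<b\le a$ and no name is below $b$.

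Write $b=\bigvee V$, where $V\subseteq\Pi$ has the least possible total length. Pick $v\in V$ and let $b'=\bigvee(V\setminus\{v\})$. By minimality, $v\not\le b'$ and $v$ is not a join. Nor is it a name or a constant. So $v$ is a formula $s\wedge t$, and by minimality again, neither $s$ nor $t$ is below $b$. Since $b'<b$, we have $f(b')\neq1$, and hence $f(v)\ne0$.

Suppose $f(v)\le e_1\vee e_2$. The element $f^\flat(e_1)\vee f^\flat(e_2)\vee b'$ is below $b$ and is sent to $1$, so it equals $b$. Apply Lemma~\ref{lem:whitman} to $v$ and this join. Case (a) was just excluded, and (c) would put $v$ below all names and give $v=0$. So $v\le f^\flat(e_h)$, and thus $f(v)\le e_h$, for some $h$.

Therefore $f(v)$ generates a prime filter, and $E$ maps onto the two-element lattice. This gives a two-element model of $W$, which is impossible. \qed
\end{proof}

We say that a congruence of a model \emph{forces} $\sigma$ if $\sigma$ holds in the quotient.

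\begin{lemma}\label{lem:transport}
$M$ is a sublattice of a finite lattice $N$ such that $N$ is generated by $M$ together with the interval $[a,1]$ of $N$, and every congruence of $N$ that forces $\sigma$ identifies $a$ and $1$.
\end{lemma}

\begin{proof}
Let $v<u$ be the values of $\phi\wedge\psi$ and $\phi$ in $M$. By (M3), the congruence generated by $(a,1)$ identifies them. By Mal'cev's description of principal congruences, $v$ and $u$ are then connected by a sequence of pairs $\{f(a),f(1)\}$, where each $f$ is a composite of maps $x\mapsto x\vee e$ and $x\mapsto x\wedge e$ with $e\in M$. Applying $x\mapsto(x\vee v)\wedge u$ to this sequence, we find such a composite with $v\le f(a)<f(1)\le u$.

Thus there are pairs $b_i<c_i$ in $M$, for $0\le i\le r$, with $(b_0,c_0)=(a,1)$ and $v\le b_r<c_r\le u$. Each pair arises from the preceding one by joining or meeting with an element of $M$.

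Apply Lemma~\ref{lem:sharp} to the intervals $[b_i,c_i]$ one after another, and call the result $N_0$. In $N_0$ and in all its extensions, a congruence that identifies two distinct elements of $M\cap[b_i,c_i]$ identifies $b_i$ and $c_i$. A congruence forcing $\sigma$ identifies $b_r$ and $c_r$. Suppose it identifies $b_{i+1}=b_i\vee e$ and $c_{i+1}=c_i\vee e$. Then it identifies $(b_i\vee e)\wedge c_i$ and $c_i$. These are distinct because $b_{i+1}<c_{i+1}$, so it identifies $b_i$ and $c_i$. The case of a meet is dual. By downward induction, it identifies $a$ and $1$.

It remains to move the new generators into $[a,1]$. We use the following claim and its dual.

\smallskip\noindent\emph{Claim.} Let $b<c$, $e$ and $s$ be elements of a finite lattice, with $b\vee e\le s<c\vee e$. In some finite extension there are $z_1,z_2\in[b,c]$ with $s=(z_1\vee e)\wedge(z_2\vee e)$.

\smallskip
If $e\le b$, take $z_1=z_2=s$. Otherwise, adjoin $z_1,z_2,w_1,w_2$, with the order generated by
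\[
b<z_h<c,\qquad s<w_h<c\vee e,\qquad z_h<w_h\qquad(h=1,2).
\]
No new comparability arises between old elements. As $c\not\le s$, the only ones between new elements are $z_h<w_h$. Each new element has a greatest old element below it and a least old element above it, so the old joins and meets survive. In this poset, $z_h$ and $e$ have join $w_h$, and $w_1$ and $w_2$ have meet $s$. Its Dedekind--MacNeille completion preserves all existing joins and meets, which proves the claim.

For $i=r,\dots,1$ in turn, use the claim to express each of the finitely many new generators in $[b_i,c_i]$ through $M$ and further generators in $[b_{i-1},c_{i-1}]$. In the final lattice, let $N$ be the sublattice generated by $M$ and $[a,1]$. It contains $N_0$, so it has both required properties. \qed
\end{proof}

The last step defines many elements from a few generators, in the spirit of the embedding theorems of \cite{Dean,PR}.

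\begin{lemma}\label{lem:realize}
There is a model $R$, generated by the names, that refutes $\sigma$ and in which only the total congruence forces $\sigma$.
\end{lemma}

\begin{proof}
We build a formal context. Its objects are the elements of $N$ and some \emph{points}. Its features are the elements of $N$ and some \emph{lines}. An object $t\in N$ has the feature $s\in N$ iff $t\le s$. With subscripts of names read modulo $n$, the points are:
\begin{itemize}
\item $d_\pi$ for each split $\pi=ij|i'j'$, which has $s$ iff $\ell_{ij}\le s$ or $\ell_{i'j'}\le s$;
\item $g_m$ for each integer $m\ge0$, which has $s$ iff $a\vee p_m\le s$;
\item $z_t$ and $z'_t$ for each $t\in N$ with $a<t$, which have $s$ iff $t\le s$.
\end{itemize}
Number the three splits of each four-element set of indices $0,1,2$. Let $D_e$ be the set of points $d_\pi$ such that $\pi$ has number $e$. The extension of a line consists of the objects $t\le a$ of $N$, a set of points called its \emph{base}, and some \emph{extra} points. There are three kinds of lines.
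\begin{itemize}
\item For $e\in\{0,1\}$, a \emph{seed line} has base $D_e\cup D_2$. For each $0\le i<n$, it has the extra point $g_i$ if $i\equiv e\pmod2$, and $g_{n+i}$ otherwise.
\item For $m\ge0$, a \emph{step line} has base $\{g_m,\dots,g_{m+n-2}\}$ and extra point $g_{m+2n-1}$.
\item Each point $z_t$ or $z'_t$ is the only extra point of two \emph{terminal lines}. Their bases have the form $\{g_{m+j(n+1)}\mid0\le j\le n-2\}$. The offsets $m$ are chosen so that all terminal bases are pairwise disjoint.
\end{itemize}
Let $\widehat s$ be the extension of the feature $s\in N$. By (M1), $\widehat a$ contains no points. For a point $x$, put $[x]=\widehat a\cup\{x\}$. Give $p_i$ the value $\widehat{p_i}$, and let $R$ be the sublattice of the concept lattice generated by these values.

\fakeparagraph{Step 1: the order embedding $s\mapsto\widehat s$ preserves bounds, joins and safe meets.}
The case of the bounds is clear. The features shared by the objects in $\widehat s$ are the elements above $s$ and, if $s\le a$, all lines. Hence joins are preserved. An object in $\widehat s\cap\widehat t$ but not in $\widehat{s\wedge t}$ must be some $d_\pi$. In that case $s$ and $t$ are above $a$ and different from $1$, so the meet is not safe. By (M2), $R$ refutes $\sigma$ and contains $\widehat s$ for every $s\in M$.

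\fakeparagraph{Step 2: the points of a base share no features except $1$ and their own line.}
Suppose they share $s\in N$. For a step or terminal line, $s$ is above $n-1$ different names. For a seed line, consider any four indices. Then $s$ is above the names of a half of each of two different splits of them, and so above three of the four names. Hence $s$ is again above $n-1$ names. In all cases $s=1$.

Next, no base lies on another line. This is clear for seed bases. A step base is a run of $n-1\ge3$ consecutive points $g_m$. Seed lines contain no three consecutive points, terminal lines contain no two, and a step line contains just one run of this length. The subscripts in a terminal base span a distance of $(n-2)(n+1)>2n-1$, while those on a seed or step line span at most $2n-1$. Finally, the terminal bases are disjoint.

Consequently, if $[x]\in R$ for all $x$ in a base, then the join of these elements is the extension of the line, which therefore belongs to $R$.

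\fakeparagraph{Step 3: $R$ contains $[x]$ for every point $x$, and $\widehat s$ for every $s\in N$.}
By (M1), $[d_\pi]=\widehat{\ell_{ij}}\cap\widehat{\ell_{i'j'}}$ for $\pi=ij|i'j'$. So both seed lines are in $R$. Intersecting them with the sets $\widehat{a\vee p_i}$ gives $[g_m]$ for all $m<2n$. Inductively, the $m$-th step line is in $R$, and its intersection with $\widehat{a\vee p_{m-1}}$ is $[g_{m+2n-1}]$. So all $[g_m]$, and then all terminal lines, are in $R$.

Intersecting pairs of terminal lines gives $[z_t]$ and $[z'_t]$. No line contains two $z$-points, so $[z_t]\vee[z'_t]=\widehat t$. Thus $\{s\in N\mid\widehat s\in R\}$ contains $M$ and $[a,1]$. It is closed under joins and safe meets by Step 1, and an unsafe meet lies in $[a,1]$. So it is all of $N$.

\fakeparagraph{Step 4: a congruence $\equiv$ of $R$ that forces $\sigma$ is total.}
For $s,t\in N$, write $s\sim t$ if $\widehat s\equiv\widehat t$. This equivalence respects joins. Suppose it identifies no two distinct elements of $[a,1]$. If $s<s'$ and $s\sim s'$, then $s\not\ge a$. So for every $t\in N$ the meet $s\wedge t$ is safe, and
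\[
\widehat s\cap\widehat t\ =\ \widehat{s\wedge t}\ \subseteq\ \widehat{s'\wedge t}\ \subseteq\ \widehat{s'}\cap\widehat t .
\]
The two ends are congruent, so $s\wedge t\sim s'\wedge t$. Any two equivalent elements are equivalent to their join, so $\sim$ is a congruence of $N$. It forces $\sigma$, so $a\sim1$ by Lemma~\ref{lem:transport}. This contradicts our supposition.

Hence $s\sim t$ for some $a\le s<t$. Intersecting with $[z_t]$ and with $[z'_t]$ gives $[z_t]\equiv\widehat a\equiv[z'_t]$. If $t=1$, taking the join gives $\widehat a\equiv\widehat1$. If $t<1$, then $[z_1]\equiv[z_1]\vee[z_t]=\widehat1$, and likewise $[z'_1]\equiv\widehat1$. Taking the meet again gives $\widehat a\equiv\widehat1$.

Modulo $\equiv$, the map $s\mapsto\widehat s$ now preserves the unsafe meets too, since it sends all of $[a,1]$ to the top. It is therefore a homomorphism on $M$ that identifies $a$ and $1$. By (M3), $\widehat0\equiv\widehat1$. \qed
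\end{proof}

\subsection{Characterization of Retractable Sentences}

We can now prove the main theorem. The equivalence of items 2 and 4 says that the intersection of the maximal congruences of the free lattice on $P$ corresponds to the classically valid part of $\Cn(W)$.

\begin{theorem}\label{thm:main}
Let $P$ be finite. For a sentence $\alpha$, the following are equivalent.
\begin{enumerate}
\item $\alpha$ is retractable.
\item $\alpha$ fails in a simple model.
\item $\alpha$ fails in a finite simple lattice generated by the values of the names.
\item $\alpha$ is not classically valid, or $\alpha\not\subseteq\Cn(W)$.
\end{enumerate}
Given $P$ and $\alpha$, these conditions are decidable in polynomial time.
\end{theorem}

\begin{proof}
Items 1 and 2 are equivalent by Corollary~\ref{cor:simple}. Clearly 3 implies 2, and 2 implies 4 by Lemma~\ref{lem:wille}.

Assume 4. If $\alpha$ is not classically valid, the two-element lattice gives 3. This covers $n\le2$, where the free lattice is distributive. Otherwise choose $\sigma\in\alpha\setminus\Cn(W)$. For $n=3$, the set $W$ makes the names pairwise complements, so it presents the simple lattice $M_3$, and 3 holds. For $n\ge4$, take $R$ from Lemma~\ref{lem:realize}. Then $\Th(R)+\{\sigma\}$ is inconsistent, and so is $\Gamma+\{\sigma\}$ for some finite $\Gamma\subseteq\Th(R)$. Take a finite restriction $R|\Pi$ such that $\Pi$ contains the formulas of $\Gamma$. It is a non-trivial model of $\Gamma$, and each of its simple quotients refutes $\sigma$.

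For the algorithm, let $\Pi$ consist of the names, $\bot$, $\top$ and the subformulas of $\alpha$. We grow a set $W'\subseteq W$, which is initially empty. Write $\chi\preceq\xi$ if $W'$ entails $\chi\vdash\xi$. Look for $\chi,\xi\in\Pi$ such that $\chi\not\preceq\xi$ although every name $p$ satisfies $\chi\preceq p$ or $p\preceq\xi$. If there is such a pair, add $W_Q$ for $Q=\{p\mid\chi\preceq p\}$, and repeat. Each addition makes $\chi\preceq\xi$ true, so there are at most $|\Pi|^2$ rounds.

At the end, consider the Dedekind--MacNeille completion of the poset induced by $(\Pi,\preceq)$. In it, every member of $\Pi$ evaluates to its own class. By the stopping condition, each lower bound of $Q$ in $\Pi$ is below each upper bound of $P\setminus Q$ in $\Pi$. So this model satisfies $W$, and hence $\alpha\subseteq\Cn(W)$ iff $\alpha\subseteq\Cn(W')$. If this inclusion holds, a two-element model refuting $\alpha$ must refute a member of $W'$. There are only $|W'|$ such models, and we test them all. \qed
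\end{proof}

\begin{corollary}\label{cor:one}
Let $P$ be finite. A non-valid sequent in which some name does not occur is retractable.
\end{corollary}

\begin{proof}
Let $\sigma$ be the sequent and $z$ the missing name. By Birkhoff's theorem, $\sigma$ fails in a subdirectly irreducible lattice $E$ generated by values of the other names. If $|E|=2$, we are done, so assume $|E|>2$.

Let $b$ be the join of the generators different from $1$. If $b<1$, then $E=[0,b]\cup\{1\}$. Collapsing $[0,b]$ and collapsing $\{b,1\}$ then give non-trivial congruences with trivial intersection, which is impossible. So $b=1$. Dually, the generators different from $0$ have meet $0$.

Adjoin an element that is comparable only with $0$ and $1$, and make it the value of $z$. Consider $W_Q$ with $z\in Q$. If $Q$ contains another name with value different from $1$, the left-hand side is $0$. Otherwise the right-hand side is at least $b=1$. The case $z\notin Q$ is dual. So this model satisfies $W$ and refutes $\sigma$, and Theorem~\ref{thm:main} applies. \qed
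\end{proof}

\begin{corollary}\label{cor:compliant}
$\mathbf L$ is AGM-compliant over $P$ iff $|P|\le2$ or $P$ is infinite. In these cases, every theory has a contraction satisfying (K1)--(K8).
\end{corollary}

\begin{proof}
If $|P|\le2$, no non-valid sentence is classically valid. If $P$ is infinite, apply Lemma~\ref{lem:sharp} to the interval $[0,1]$ of the free lattice on the names of a given non-valid sentence. Using the remaining names to list the new elements, we obtain a simple countermodel. In both cases Corollary~\ref{cor:simple} applies.

If $3\le|P|<\infty$, pick two names $p,q$, and let $r$ be the join of the others. The sequent
\begin{equation}\label{eq:modular}
(p\vee q)\wedge(q\vee r)\ \vdash\ (p\wedge(q\vee r))\vee q
\end{equation}
is a form of the modular law, so it is classically valid but not valid. It follows from $W_{\{p\}}$, which is $p\vdash q\vee r$. So it is not retractable. \qed
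\end{proof}

\subsection{Contraction with Fresh Names}

When several unused names are available, contraction becomes efficient. First, any finite weakening that removes a sequent can be supplemented so that Recovery holds, with no effect on the old vocabulary.

\begin{proposition}\label{prop:three}
Let $B$ and $C\subseteq\Cn(B)$ be finite, and let $\sigma=(\phi\vdash\psi)$ belong to $\Cn(B)\setminus\Cn(C)$. Let $y_0,y_1,y_2$ be distinct names not occurring in $B$, $C$ or $\sigma$, and put
\[
t(\chi)=((y_0\wedge\chi)\vee y_1)\wedge((y_0\wedge\chi)\vee y_2).
\]
Let $B'$ consist of $C$ and, for each $\chi\vdash\xi$ in $B$, the two sequents
\[
\chi\wedge t(\psi)\vdash\xi,\qquad\qquad\chi\vdash\xi\vee(\chi\wedge t(\phi)).
\]
Then $B'\subseteq\Cn(B)$ and $B'+\{\sigma\}=\Cn(B)$. Moreover, $B'$ and $C$ entail the same sequents without $y_0,y_1,y_2$. In particular, $\sigma\notin\Cn(B')$.
\end{proposition}

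\begin{proof}
Both sequents follow from $\chi\vdash\xi$. Conversely, $\sigma$ gives $t(\phi)\le t(\psi)$, and then $\chi\le\xi\vee(\chi\wedge t(\psi))\le\xi$.

For the last claim, take the lattice presented by $C$ on the other names, and apply Lemma~\ref{lem:sharp} to $[0,1]$. Interpret $y_0,y_1,y_2$ as distinct new elements of types $\phi$, $1$ and $1$. Then $t(\phi)=1$ and $t(\psi)=0$, so this is a model of $B'$. \qed
\end{proof}

For the next theorem, we code the names of the infinite vocabulary as pairs $(k,w)$, where the \emph{level} $k$ is written in unary and $w$ is a binary string. Let $B$ be a finite list of sequents in decreasing order of priority. For non-valid $\alpha$, form $B_\alpha$ by going through $B$ and keeping each sequent unless, together with those already kept, it entails $\alpha$. This is the usual greedy rule for linearly ordered bases \cite{Nebel}. On its own, it does not satisfy Recovery.

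\begin{theorem}\label{thm:poly}
Over this vocabulary, each list $B$ determines a contraction on $K=\Cn(B)$ that satisfies (K1)--(K8) and has the following properties.
\begin{enumerate}
\item Given $B$, $\alpha$ and $\beta$, one can decide in polynomial time whether $\beta\subseteq K-\alpha$.
\item If $B$, $\alpha$ and $\beta$ use only names of level $0$, and $\alpha$ is not valid, then $\beta\subseteq K-\alpha$ iff $\beta\subseteq\Cn(B_\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k_0$ be the highest level in $B$, or $0$ if $B$ has no names. The states are the pairs $(C,k)$ with $C\subseteq B$ consistent and $k\ge k_0$. Put $(C,k)\prec(C',k')$ if the first member of $B$ on which $C$ and $C'$ differ lies in $C$, or if $C=C'$ and $k<k'$. This is a well-order.

To label $(C,k)$, take the lattice presented by $C$ on the names of level at most $k$, and apply Lemma~\ref{lem:sharp} to $[0,1]$. Suppose $w$ spells out a pair $(\chi,i)$, where $i\in\{1,2,3\}$ and $\chi$ is a formula in those names with non-zero value. Then $(k+1,w)$ denotes the $i$-th new element of type $\chi$. All other names of level above $k$ denote $0$. This model is simple. It satisfies a sequent in names of level at most $k$ iff $C$ entails it.

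Let $\alpha$ be non-valid, and let $k_1$ be the maximum of $k_0$ and the levels in $\alpha$. If $C$ entails $\alpha$, no state $(C,k)$ refutes $\alpha$. Otherwise $(C,k_1)$ does. So the first state refuting $\alpha$ is $(B_\alpha,k)$ for some $k\le k_1$. Theorem~\ref{thm:sound} gives the postulates. Item 2 follows as well, noting that $B_\alpha=B$ when $\alpha\not\subseteq K$.

For item 1, it remains to evaluate sequents at a given state in polynomial time. Represent an old element by a formula of level at most $k$, and a new one by a pair $(\chi,i)$. Comparing two elements takes a bounded number of entailment tests from $C$. By the proof of Lemma~\ref{lem:sharp}, a join or meet is one of its arguments, or $0$, or the join or meet of the two underlying formulas. So the representations stay of linear size during a bottom-up evaluation. \qed
\end{proof}

Proposition~\ref{prop:three} returns a finite base, while Theorem~\ref{thm:poly} returns a decision procedure. This difference cannot be avoided.

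\begin{proposition}
Let $P$ be infinite, and let a contraction on $K$ satisfy (K1)--(K7). If $\alpha\subseteq K$ is not valid, then $K-\alpha$ is not finitely based.
\end{proposition}

\begin{proof}
Suppose $D=K-\alpha$ has a finite base $C$. Any finitely many sequents outside $D$ fail together in a simple model of $D$. Indeed, apply Lemma~\ref{lem:sharp} to the lattice presented by $C$ on the finitely many names involved, and list the new elements with other names. We can also reserve one name and give it either value $0$ or $1$. So there are distinct maximal consistent theories $\Theta_1,\Theta_2\supseteq D$, neither containing $\alpha$.

By distributivity, $\Cn(\alpha)=(\Cn(\alpha)\cap\Theta_1)+(\Cn(\alpha)\cap\Theta_2)$. Hence there are sentences $\alpha_i\subseteq\Theta_i$ with $\Cn(\alpha_1\cup\alpha_2)=\Cn(\alpha)$. Put $D_i=K-\alpha_i$. As $K\not\subseteq\Theta_i$, Recovery gives $D_i\not\subseteq\Theta_i$, and so $D_i\not\subseteq D$. Thus some maximal consistent $\Theta\supseteq D$ contains neither $D_1$ nor $D_2$. By (K6) and (K7), $D_1\cap D_2\subseteq D$. So
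\[
\Theta=\Theta+(D_1\cap D_2)=(\Theta+D_1)\cap(\Theta+D_2)
\]
is inconsistent, a contradiction. \qed
\end{proof}

\section{Example}\label{sec:example}

In this section, we show how one further concept can make a belief retractable. Consider the following context, where each name denotes the concept generated by its feature.

\begin{center}
\begin{tabular}{|l|c|c|c||c|}
\hline
 & \ bird ($p$)\ & \ viviparous ($q$)\ & \ mammal ($r$)\ & \ aquatic ($z$)\ \\
\hline
Tiger & & $\times$ & $\times$ & \\
Platypus & & & $\times$ & $\times$\\
Sparrow & $\times$ & & & \\
Carp & & & & $\times$\\
\hline
\end{tabular}
\end{center}

Let $\sigma$ be the sequent \eqref{eq:modular}. In this context $p\vee q=1$, $q\le r$ and $p\wedge r=0$. So $\sigma$ amounts to saying that mammals are viviparous, and the platypus refutes it. Suppose a reasoner holds the theory $K=\Cn(\{p\vdash q\vee r\})$, which contains $\sigma$, and wants to give up $\sigma$.

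With only the names $p,q,r$, this cannot be done with Recovery. Let $H$ be any theory omitting $\sigma$. Then $H$ omits $p\vdash q\vee r$. As in the proof of Lemma~\ref{lem:wille}, the two-element model in which only $p$ is true satisfies $H$. It satisfies $\sigma$ too, but it refutes $K$. Hence $H+\{\sigma\}\ne K$.

Now allow the name $z$, and let $\Theta$ be the theory of the whole table. It contains
\[
q\wedge z\vdash\bot,\quad\top\vdash(r\wedge z)\vee p,\quad p\wedge r\vdash\bot,\quad p\wedge z\vdash\bot,\quad\top\vdash r\vee z .
\]
Adding $\sigma$ to $\Theta$ gives $r\vdash q$. From this we obtain, in turn, $r\wedge z\vdash\bot$, $\top\vdash p$, $r\vee z\vdash\bot$ and $\top\vdash\bot$. By distributivity, $K\cap\Theta$ removes $\sigma$ and recovers $K$ when $\sigma$ is learned again.

\section{Conclusion and Future Works}\label{sec:conclusion}

We have determined which sentences of lattice-based logic can be contracted from every theory. Over an infinite vocabulary, all non-valid sentences can. Over a finite one, the exceptions are the classically valid consequences of Wille's sequents.

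Several questions remain. A non-retractable sentence may still be removable from particular theories, and we have not characterized those theories. Our finite-vocabulary construction gives no polynomial bound on the size of the simple countermodel. One may also protect a finite set of background axioms from contraction, which leads to the intersection of the maximal congruences of an arbitrary finitely presented lattice. Finally, it would be useful to extend these results to knowledge bases containing the defeasible sequents of \cite{Ding}.

\end{document}
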